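# Link Noise Selects the Solution: Centroids and Finite Termination in a Distributed Subgradient Method for Dynamic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**— Cavalcante and Stańczak showed that agents with private time-varying convex costs can agree, over noisy links, on a point in the closure Υ of the set of points that minimize all but finitely many costs. Their result does not identify the point, and it allows infinitely many costs to remain positive there. We show that link noise helps with both issues. We assume that the common minimizers have nonempty interior, that the costs are Lipschitz and satisfy a uniform growth condition, and that the noise is nondegenerate with bounded fourth moments. First, let the damping sequence vanish without being square summable, let Υ be bounded, and let the network average of the noise be isotropic. We give a necessary and sufficient condition for the weighted empirical distribution of each agent's estimates to converge to the uniform distribution on Υ. Every such cost sequence meets the condition for some damping sequence, and a single damping sequence serves all stationary ergodic ones. Clipped running averages then converge almost surely to the centroid of Υ and minimize all but finitely many costs exactly. Second, for square-summable damping sequences with no dominant terms, we find the exact additional condition under which the estimates themselves become and remain exact solutions of every regular problem. The sequences $i^{-\gamma}$ with $1/2<\gamma<1$ satisfy it, and $1/i$ does not. Both conclusions can fail if the links are noiseless.

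## I. INTRODUCTION

In set-theoretic estimation, each measurement defines a convex set of parameters consistent with it, and one looks for a point in as many of these sets as possible. The adaptive projected subgradient method [2] does this online, with each set represented as the zero set of a nonnegative convex cost. Its distributed versions alternate between two operations:

1) each agent takes a subgradient step on its current private cost;
2) the agents mix their estimates with those of their neighbors.

When mixing is performed by analog superposition in a wireless channel, the second operation is noisy. Building on work for static costs [4], Cavalcante and Stańczak [1] damp it by factors $\beta[i]$ with $\sum\beta[i]=\infty$ and $\sum\beta[i]^2<\infty$. Under an interior-point assumption and a growth condition, they prove almost sure convergence to a point of Υ, the closure of the set of points that minimize all but finitely many costs. Agrawal, Cavalcante, Yukawa, and Stańczak [3] reach the same conclusion for more general channels and perturbed iterations.

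Two questions remain. The first is which point of Υ is found. The interior-point assumption makes Υ a set of positive volume, so the answer determines the accuracy of the estimate. The second is whether the agents really minimize all but finitely many costs, which is the goal set in [1]. A limit on the boundary of Υ gives no such guarantee.

We answer both questions by using the noise as a resource. The recursion of [1] is left unchanged. Under Assumptions 1 and 2 below, we prove the following.

- *Slow damping* (Theorem 2). Let $\beta[i]\to0$ and $\sum\beta[i]^2=\infty$, let Υ be bounded, and let the network average of the noise be isotropic. The estimates of each agent equidistribute on Υ if and only if every point outside Υ is excluded often enough, with time measured by $\sum\beta[i]^2$. The costs need no stationarity or periodicity. A clipped running average then converges to the centroid of Υ, a point that depends neither on the network, nor on the initialization, nor on any finite number of costs.

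- *Square-summable damping* (Theorem 3). Let $\beta$ satisfy the conditions of [1], with $\beta[n]^2=o(\sum_{i\ge n}\beta[i]^2)$. The estimates solve every regular problem (Definition 1) exactly after finitely many iterations, almost surely, if and only if
$$\sum_i\beta[i]^2\exp\Big(\lambda\sum_{j<i}\beta[j]\Big)=\infty\quad\text{for every }\lambda>0.\tag{1}$$

Several lines of earlier work are related. Centralized feasibility methods can be made finitely convergent by deliberate overrelaxation [5], [6]; these results do not identify the point found. Projected Langevin Monte Carlo samples from a convex body by using Gaussian increments and exact projections onto that body [9]. Here no agent can project onto Υ, which is defined by the infinite future of all private costs. The idea of reusing channel noise for sampling appears in [10], [11], for Langevin algorithms with a fixed posterior. The comparison between drift and remaining variance behind Theorem 3 comes from one-dimensional stochastic approximation [7], [8]. We need it for an arbitrary convex boundary and for local steps that do not vanish.

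In the proof of Theorem 2, weighted occupation measures are used as in [12]. The limit is identified with an inequality from McCann's theory of displacement convexity [13], a theory also applied to Langevin algorithms in [16]. The step that connects these tools to the distributed scheme is a family of Lyapunov functions, each a lower envelope of shifted squared distances to feasible points. No local step can increase them, whatever its cost function.

Section II fixes notation, and Section III states the problem. Section IV contains the results, and Section V applies them to distributed detection. All proofs are in the appendices.

## II. PRELIMINARIES

Vector norms are Euclidean, and matrix norms are spectral. We write $B(c,\eta)$ for a closed ball, $d(\cdot,K)$ for the distance to a closed convex set $K$, and $P_K$ for the projection onto it. If $K$ is compact with volume $|K|>0$, its centroid is $|K|^{-1}\int_Kx\,dx$, an interior point of $K$.

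A vector $w\in\mathbb R^{MN}$ consists of $N$ blocks in $\mathbb R^M$, whose average is $\bar w$. The consensus subspace is $\mathcal C=\{\mathbf 1\otimes h: h\in\mathbb R^M\}$, the orthogonal projection onto it is $J$, and $w^\perp:=(I-J)w$. Thus $\|w\|^2=N\|\bar w\|^2+\|w^\perp\|^2$. The density of $\mathcal N(0,\tau I_M)$ is $G_\tau$. The letter $C$ denotes finite constants that may change from line to line.

Besides standard martingale theory, we use the following theorem of Brenier and McCann ([13], [14, Theorems 2.12 and 4.8]).

**Theorem 1:** Let $f,g$ be probability densities on $\mathbb R^M$ with finite second moments. There is a convex function $\varphi$ whose gradient maps $f\,dx$ to $g\,dx$. Moreover, $f=g(\nabla\varphi)\det\nabla^2\varphi$ holds $f\,dx$-almost everywhere, where $\nabla^2\varphi$ is the absolutely continuous part of the distributional Hessian.

## III. PROBLEM FORMULATION

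At time $i\ge0$, agent $k\in\{1,\dots,N\}$ receives a convex function $\Theta_k[i]:\mathbb R^M\to[0,\infty)$ with zero set $\Upsilon_k[i]$. The costs are deterministic. Random costs that are independent of the links are covered by conditioning on them. Put
$$\Upsilon[i]:=\bigcap_k\Upsilon_k[i],\qquad \Upsilon^\star:=\bigcap_i\Upsilon[i],\qquad \Upsilon:=\overline{\bigcup_n\bigcap_{i\ge n}\Upsilon[i]}.$$
We say that $h$ is *excluded* at time $i$ if $h\notin\Upsilon[i]$. Every point outside Υ is excluded infinitely often.

**Assumption 1** (costs):

1) $\Upsilon^\star$ contains a closed ball of radius $\varrho>0$.
2) Every $\Theta_k[i]$ is 1-Lipschitz.
3) For all $\delta,R>0$ there is $\xi>0$ such that, for all $k$ and $i$, we have $\Theta_k[i](h)\ge\xi$ whenever $\|h\|\le R$ and $d(h,\Upsilon_k[i])\ge\delta$.

These are uniform versions of the hypotheses in [1, Theorem 2]. Any common Lipschitz constant can be scaled to one without changing the algorithm. Items 2 and 3 always hold for $\Theta_k[i]=d(\cdot,\Upsilon_k[i])$. Only Theorem 3 needs the next notion.

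**Definition 1:** A problem satisfying Assumption 1 is *regular* if:

1) there is an integer $B_0\ge1$ with $\bigcap_{j=i}^{i+B_0-1}\Upsilon[j]=\Upsilon^\star$ for every $i$;
2) for each $R$ there is $\xi>0$ with $\Theta_k[i](h)\ge\xi\,d(h,\Upsilon_k[i])$ for all $k,i$ and $\|h\|\le R$.

For example, distance functions to finitely many closed convex sets with a common interior point give a regular problem if the sets are visited in almost cyclic order. Regular problems have $\Upsilon=\Upsilon^\star$.

## IV. THE ALGORITHM AND ITS LIMITS

Let $\psi[i]$ stack the estimates $h_k[i]$, with $\psi[0]$ deterministic. The scheme of [1] is
$$z[i]=\psi[i]-\Phi[i],\qquad \psi[i+1]=(I-\beta[i]L[i])z[i]+\beta[i]\boldsymbol n[i].\tag{2}$$
The $k$th block of $\Phi[i]$ is
$$\Phi_k[i]=\mu_k[i]\,\frac{\Theta_k[i](h_k[i])}{\|\Theta_k'[i]\|^2}\,\Theta_k'[i],\qquad \Theta_k'[i]\in\partial\Theta_k[i](h_k[i]),$$
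with $0/0:=0$ and $\mu_k[i]\in[\epsilon',2-\epsilon']$ for a fixed $\epsilon'\in(0,1]$. The factors $\beta[i]\in[0,1]$ are deterministic, $P[i]=I-L[i]$ is a random mixing matrix, and $\boldsymbol n[i]$ is the link noise. Let $\mathcal F_i$ be the history up to and including the computation of $z[i]$, and write $E_i:=E[\,\cdot\mid\mathcal F_i]$.

**Assumption 2** (links): There are constants $\epsilon\in(0,1]$ and $s,\sigma>0$ such that, for every $i$:

1) $P[i]$, $\boldsymbol n[i]$, and $\mathcal F_i$ are mutually independent.
2) $P[i]J=J$, $\ \|E[P[i]^TP[i]]\|=1$, and $\|E[P[i]^T(I-J)P[i]]\|\le1-\epsilon$.
3) $E\boldsymbol n[i]=0$, $\ E[\boldsymbol n[i]\boldsymbol n[i]^T]\succeq s^2I$, and $E\|\boldsymbol n[i]\|^4\le\sigma^4$. In addition, $\sup_iE\|P[i]\|^4<\infty$.

Only nondegeneracy and fourth moments have been added to the model of [1]. With $\delta_0:=1-\sqrt{1-\epsilon}$, [1, Lemma 1] gives
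$$J\,E[L[i]]=0,\qquad w^TE[L[i]]w\ge\delta_0\|w^\perp\|^2.\tag{3}$$
The scheme commutes with translations. Unless stated otherwise, we therefore take the ball in Assumption 1.1 to be $B(0,\varrho)$.

The variance injected by the links is measured by the *clock* $t[n]$, and we average sequences with respect to it:
$$t[n]:=\sum_{i<n}\beta[i]^2,\qquad \mathsf A_n(a):=\frac1{t[n]}\sum_{i<n}\beta[i]^2a[i].$$

We begin with three lemmas. The first collects elementary facts.

**Lemma 1:** Under Assumptions 1 and 2, the following hold.

1) $\|\Phi_k[i]\|\ge\epsilon'\Theta_k[i](h_k[i])$. If $\eta\ge0$ and $B(c,\eta)\subset\Upsilon_k[i]$, then
$$\|z_k[i]-c\|^2\le\|h_k[i]-c\|^2-\tfrac{\epsilon'}2\|\Phi_k[i]\|^2-2\eta\|\Phi_k[i]\|.$$
2) $E_i\|L[i]z[i]\|^2\ge\delta_0^2\|z^\perp[i]\|^2$. For $\mathcal F_i$-measurable $q\in\mathcal C$,
$$E_i\|(I-\beta[i]L[i])z[i]-q\|^2\le\|z[i]-q\|^2-\beta[i](1-\beta[i])E_i\|L[i]z[i]\|^2,$$
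and $E_i\|\psi[i+1]-q\|^2$ exceeds the left side by at most $\sigma^2\beta[i]^2$.
3) If $d(h,\Upsilon_k[i])\le a$, then $\varrho h/(\varrho+a)\in\Upsilon_k[i]$.
4) Every compact subset of $\operatorname{int}\Upsilon$ lies in $\Upsilon[i]$ for all large $i$.
5) Suppose $t[n]\to\infty$. Let $X[i]$ be bounded below and satisfy $X[i+1]\le X[i]+a[i]+m[i+1]$ for large $i$, where the $m[i]$ are martingale differences with $\sum_{i<n}Em[i+1]^2=O(t[n])$. Then $\liminf_n t[n]^{-1}\sum_{i<n}a[i]\ge0$ almost surely.

The second lemma says that the local steps cannot keep the noise from carrying the network to a nearby feasible point.

**Lemma 2:** Under Assumptions 1 and 2, for all $R,\eta>0$ there are $p,b>0$ with the following property. Let $n<n'$ and $r:=(t[n']-t[n])^{1/2}>0$, and let $c$ be $\mathcal F_n$-measurable. Suppose that $\beta[i]\le br$ and $c\in\Upsilon[i]$ for $n\le i<n'$. Then, on the event $\|\psi[n]-\mathbf 1\otimes c\|\le Rr$,
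$$\mathbb P\big(\|\psi[n']-\mathbf 1\otimes c\|\le\eta r\mid\mathcal F_n\big)\ge p.$$

The third lemma characterizes the uniform distribution by countably many inequalities. It needs no smoothness of the boundary.

**Lemma 3:** Let $K\subset\mathbb R^M$ be compact and convex with nonempty interior. Let $\mathcal T(K)$ consist of the functions $\varphi_0*G_\tau$, where $\tau>0$ is rational and $\varphi_0$ is a maximum of finitely many affine functions with rational coefficients and gradients in $\operatorname{int}K$. If a probability measure $\pi$ on $K$ satisfies
$$\int\operatorname{tr}\nabla^2\varphi\,d\pi\le M\quad\text{for all }\varphi\in\mathcal T(K),\tag{4}$$
then $\pi$ is uniform on $K$.

*Proof of Lemmas 1–3:* See Appendix I.

We can now state the main result. The truncated waiting time until $h$ is next excluded is
$$\omega_h[i]:=\min\Big\{1,\ \inf\{t[j]-t[i]: j\ge i,\ h\notin\Upsilon[j]\}\Big\}.$$
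The relevant condition on the costs and the damping is
$$\mathsf A_n(\omega_h)\to0\quad\text{for every }h\notin\Upsilon.\tag{5}$$
Let $K_0$ be any compact convex set known to contain Υ, such as a very large ball. Define
$$\pi_k[n]:=\frac1{t[n]}\sum_{i<n}\beta[i]^2\delta_{h_k[i]},\qquad \hat h_k[n]:=\mathsf A_n\big(P_{K_0}(h_k)\big).$$
Agent $k$ can update $\hat h_k$ recursively, with one extra stored vector and no extra communication.

**Theorem 2:** Let Assumptions 1 and 2 hold, and let Υ be bounded. Suppose that the block average $\bar{\boldsymbol n}[i]$ has covariance $\bar\sigma^2I_M$ for a fixed $\bar\sigma>0$. Consider damping sequences with $\beta[i]\to0$ and $t[n]\to\infty$.

1) If (5) holds, then almost surely, for every agent $k$:
   - $\pi_k[n]$ converges weakly to the uniform distribution on Υ;
   - $\hat h_k[n]$ converges to the centroid of Υ;
   - for all large $n$, we have $\Theta_l[i](\hat h_k[n])=0$ for every agent $l$ and every $i\ge n$.
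2) If (5) fails, then almost surely no $\pi_k[n]$ converges to the uniform distribution on Υ.
3) For every cost sequence, some nonincreasing damping sequence of this type satisfies (5).
4) If the costs are drawn from a stationary ergodic process, then $\beta[i]=(i+1)^{-1/2}$ satisfies (5) for almost every realization that meets Assumption 1.

*Proof:* See Appendix II.

The isotropy hypothesis holds, for instance, if all noise coordinates are uncorrelated and each receiver has its own fixed noise power per coordinate. Neither the noise law nor its power has to be known.

Under (5), the raw estimates keep moving and only their averages converge. We next turn to the regime of [1], where the raw estimates converge. Put $r[n]:=(\sum_{i\ge n}\beta[i]^2)^{1/2}$.

**Theorem 3:** Let $\sum\beta[i]=\infty$, $\sum\beta[i]^2<\infty$, and $\beta[n]/r[n]\to0$.

1) Suppose that (1) holds. For every regular problem and all links satisfying Assumption 2, the estimates converge almost surely to a common point in the *interior* of $\Upsilon^\star$. In particular, from some finite time on, every $h_k[i]$ minimizes every past and future cost of every agent.
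2) Suppose that (1) fails. Take $M=2$, $N\ge2$, $\mu_k[i]=1$, and noise $\mathcal N(0,s^2I)$. Let $P[i]=A\otimes I_2$, where $A$ is any fixed symmetric matrix for which Assumption 2 holds. Then there is a time-invariant regular problem such that, from any initialization and with positive probability, the estimates converge to a boundary point of $\Upsilon^\star$ and some estimate lies outside $\Upsilon^\star$ at every sufficiently late iteration.

*Proof:* See Appendix III.

**Remark 1:** Condition (1) holds for $\beta[i]=(i+1)^{-\gamma}$ with $1/2<\gamma<1$. It fails for the harmonic sequence, which is the example given in [1].

**Remark 2:** Noise is essential in both theorems. Without it, agents that all start at the same point of $\Upsilon^\star$ never move. Moreover, Appendix III gives a regular problem and an initialization for which, whatever the damping sequence, the noiseless estimates are never all in $\Upsilon^\star$.

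## V. EXEMPLARY APPLICATION: DETECTION WITH CONSERVATIVE NOISE BOUNDS

### A. System model

As in [1, Sec. V], agent $k$ observes $d_k[i]=u_k^Tw^o+v_k[i]$ and must decide whether $w^o=0$ or $w^o=w_s\neq0$. Let the regressors $u_k$ be nonzero and span $\mathbb R^M$. Let the vectors of measurement errors be i.i.d. in time and independent of the links. Suppose that the support of $v_k[i]$ has minimum $-\nu_k$ and maximum $\nu_k$. The agents know only a conservative bound $\Delta>\max_k\nu_k$. Each uses as its cost the distance to the slab
$$\Upsilon_k[i]=\{h:|d_k[i]-u_k^Th|\le\Delta\}.$$

### B. Noiseless and noisy links

The errors come arbitrarily close to $\pm\nu_k$ infinitely often. Hence, almost surely,
$$\Upsilon=\Upsilon^\star=\{h:|u_k^T(h-w^o)|\le\Delta-\nu_k\text{ for all }k\}.$$
This set is compact, has nonempty interior, and is symmetric about $w^o$.

Suppose the signal is weak, in the sense that $|u_k^Tw_s|\le\Delta-\nu_k$ for all $k$. With noiseless links and $\psi[0]=0$, the estimates stay at zero under both hypotheses, so no test based on them can work.

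Now take noisy links as in Theorem 2 and $\beta[i]=(i+1)^{-1/2}$. The centroid of Υ is $w^o$, so $\hat h_k[n]\to w^o$ almost surely, however loose $\Delta$ is. Comparing $w_s^T\hat h_k[n]$ with $\|w_s\|^2/2$ therefore gives only finitely many wrong decisions in the whole network. Other estimators also solve this simple problem. The example shows that link noise and averaging can make an inconsistent set-theoretic filter consistent without changing its sets.

## VI. CONCLUSIONS

Under the stated assumptions, the damping sequence in (2) determines what the network computes. Slow damping lets the noise explore exactly the set Υ, and averaging returns its centroid. Square-summable damping that satisfies (1) leaves enough noise to carry the estimates into the interior of the solution set of any regular problem. The results are asymptotic. We have not obtained rates, and we have not identified the limit distribution for anisotropic noise.

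## APPENDIX I: PROOFS OF LEMMAS 1–3

### A. Proof of Lemma 1

1) Write $\Phi_k[i]=\mu\alpha$ with $\mu=\mu_k[i]$. Subgradients have norm at most one, so $\|\alpha\|\ge\Theta_k[i](h_k[i])$. The subgradient inequality gives $\alpha^T(h_k[i]-c')\ge\|\alpha\|^2$ for every $c'\in\Upsilon_k[i]$. If $\alpha\ne0$, take $c'=c+\eta\alpha/\|\alpha\|$, expand $\|h_k[i]-c-\mu\alpha\|^2$, and use $(2-\mu)/\mu\ge\epsilon'/2$.

2) By (3), $(w^\perp)^TE[L[i]]w\ge\delta_0\|w^\perp\|^2$. The first claim follows from the Cauchy–Schwarz and Jensen inequalities. For the second, apply the identity
$$\|(I-\beta L)w\|^2=(1-\beta)\|w\|^2+\beta\|Pw\|^2-\beta(1-\beta)\|Lw\|^2$$
to $w=z[i]-q$, and use $Lq=0$ and Assumption 2.2. The noise is independent and centered, so it adds $\beta[i]^2E\|\boldsymbol n[i]\|^2\le\sigma^2\beta[i]^2$.

3) Write $h=y+ae$ with $y\in\Upsilon_k[i]$ and $\|e\|\le1$. Then $\varrho h/(\varrho+a)$ is a convex combination of $y$ and $\varrho e$.

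4) The convex set $\bigcup_n\bigcap_{i\ge n}\Upsilon[i]$ has the same interior as its closure. Cover the compact set by finitely many closed cubes in this interior. Their vertices, and hence the cubes, lie in $\Upsilon[i]$ for all large $i$.

5) Grouping indices by the dyadic size of $1+t[i+1]$ shows that $\sum_iEm[i+1]^2/(1+t[i+1])^2<\infty$. Martingale convergence and Kronecker's lemma give $\sum_{i<n}m[i+1]=o(t[n])$ almost surely. Now sum the assumed inequality. ∎

### B. Proof of Lemma 2

We use a Gaussian barrier, as in the strong maximum principle. Set
$$w_i=\frac{\psi[i]-\mathbf 1\otimes c}{r},\qquad b_i=\frac{\beta[i]}r,\qquad \theta_i=\sum_{j=i}^{n'-1}b_j^2.$$
By Lemma 1, $w_{i+1}=y_i+b_i\boldsymbol n[i]$, where $E_i\|y_i\|^2\le\|w_i\|^2$ and $\boldsymbol n[i]$ is independent of $(\mathcal F_i,y_i)$. For $\gamma\in(0,1]$ and $\theta\in[0,1]$, define
$$a=\frac1{\gamma+2s^2\theta},\qquad m=\frac{\sigma^2}{2s^2},\qquad f(w,\theta)=(\gamma a)^me^{-a\|w\|^2}.$$
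Differentiation and Assumption 2.3 give
$$\tfrac12E\big[\boldsymbol n[i]^T\nabla_w^2f\,\boldsymbol n[i]\big]\ge(2s^2a^2\|w\|^2-\sigma^2a)f=\partial_\theta f.$$
For fixed $\gamma$, every derivative of $f$ is bounded. For $b\le1$, Taylor's formula therefore yields, uniformly in $y$,
$$Ef(y+b_i\boldsymbol n[i],\theta_{i+1})\ge f(y,\theta_i)-C_\gamma b_i^3.$$
Since $f$ is a convex decreasing function of $\|w\|^2$, Jensen's inequality gives $E_if(y_i,\theta_i)\ge f(w_i,\theta_i)$. Sum over $i$ and use $\sum b_i^3\le b$. On $\{\|w_n\|\le R\}$ we obtain
$$E_ne^{-\|w_{n'}\|^2/\gamma}\ge 3p-C_\gamma b,\qquad 3p:=\Big(\frac\gamma{1+2s^2}\Big)^me^{-R^2/(2s^2)}.$$
The number $p$ is a constant times a power of $\gamma$, so we can choose $\gamma$ with $e^{-\eta^2/\gamma}\le p$. Then choose $b$ with $C_\gamma b\le p$. The left side is at most $\mathbb P(\|w_{n'}\|\le\eta\mid\mathcal F_n)+p$, which proves the claim. ∎

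### C. Proof of Lemma 3

We first extend (4) to $\varphi_0*G_\tau$ for every finite convex $\varphi_0$ with all subgradients in $K$. Such a function is a pointwise limit of the maxima of affine functions allowed in $\mathcal T(K)$. To see this, contract its subgradients slightly toward an interior point of $K$, take supporting affine functions at finitely many points of a dense sequence, and round the coefficients. The approximations are uniformly Lipschitz. After convolution with $G_\tau$, their Laplacians thus converge pointwise and boundedly, and (4) passes to the limit.

Fix a rational $\tau>0$, and let $f=\pi*G_\tau>0$. Apply Theorem 1 to $f$ and the uniform density on $K$. The resulting function $\varphi_0$ is finite everywhere, has all its subgradients in $K$, and satisfies $\det\nabla^2\varphi_0=|K|f$ almost everywhere.

Its distributional Laplacian is a nonnegative measure that dominates $\operatorname{tr}\nabla^2\varphi_0\,dx$. The symmetry of $G_\tau$ and the arithmetic–geometric mean inequality now give
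$$M\ge\int\operatorname{tr}\nabla^2(\varphi_0*G_\tau)\,d\pi\ge\int f\operatorname{tr}\nabla^2\varphi_0\,dx\ge M|K|^{1/M}\int f^{1+1/M}dx.$$
Let $\tau\to0$. By weak compactness in $L^{1+1/M}$, the measure $\pi$ has a density $f_0$ with $\int f_0^{1+1/M}\le|K|^{-1/M}$. Since $f_0$ is a probability density on $K$, Jensen's inequality gives the reverse bound, with equality only if $f_0$ is constant on $K$. ∎

## APPENDIX II: PROOF OF THEOREM 2

Ignoring finitely many iterations, assume $\beta[i]\le1/2$. Call a set of times *negligible* if $\mathsf A_n$ of its indicator tends to zero.

For $\ell\in(0,1]$, divide time into *blocks* $I_m=\{i:m\ell\le t[i]<(m+1)\ell\}$. Each block has weight $\sum_{i\in I_m}\beta[i]^2=\ell+o(1)$. Halves and thirds of blocks are measured by the clock. Call a block *$h$-free* if $h$ is never excluded in it. Then
$$\mathsf A_n(\omega_h)\to0\iff\text{for every }\ell,\text{ the }h\text{-free blocks have density zero.}\tag{6}$$
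Indeed, $\omega_h\ge\ell/2$ on the first half of an $h$-free block, and $\omega_h\le2\ell$ on $I_m$ if $I_{m+1}$ is not $h$-free.

### A. Total movement and disagreement

This part does not use (5). Define
$$X[i]=\sqrt{1+\|\psi[i]\|^2},\qquad Q[i]=2\varrho\|\Phi[i]\|+\tfrac12\beta[i]E_i\|L[i]z[i]\|^2.$$
Lemma 1 gives $E_iX[i+1]^2\le X[i]^2-Q[i]+\sigma^2\beta[i]^2$. Hence $\sum_{i<n}EQ[i]=O(t[n])$ and, by concavity of the square root,
$$E_iX[i+1]\le X[i]+\tfrac12\big(\sigma^2\beta[i]^2-Q[i]/X[i]\big).$$
The conditional variance of $X[i+1]$ is at most $E_i\|\psi[i+1]-z[i]\|^2\le Q[i]+\sigma^2\beta[i]^2$. Lemma 1.5 thus applies, and almost surely
$$\limsup_n\frac1{t[n]}\sum_{i<n}\frac{2\varrho\|\Phi[i]\|+\frac12\delta_0^2\beta[i]\|z^\perp[i]\|^2}{X[i]}\le\sigma^2.\tag{7}$$
Since $\beta[i]\to0$, it follows that $\mathsf A_n(\|\Phi\|/X)\to0$ and $\mathsf A_n(\|z^\perp\|^2/X)\to0$. By $X\ge1$ and the Cauchy–Schwarz inequality,
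$$\mathsf A_n\big((\|\Phi\|+\|\psi^\perp\|)/X\big)\to0.\tag{8}$$

### B. Concentration on Υ

Assume (5), and fix $\delta>0$. We show that visits to points far from Υ force local steps, whose total length is limited by (7).

*A finite set of witnesses.* There are $c\in(0,1]$ and a finite set $\mathcal G\subset\mathbb R^M\setminus\Upsilon$ with the following property. For every $h$ with $d(h,\Upsilon)\ge\delta$, some $g\in\mathcal G$ satisfies, for all $k$ and $j$,
$$g\notin\Upsilon_k[j]\ \Longrightarrow\ \Theta_k[j](h)\ge2\sqrt N\,c\,(1+\|h\|).\tag{9}$$

To prove this, consider the compact set $\Sigma=\{y:d(y,\Upsilon)=\delta\}$. For $y\in\Sigma$, choose $a>0$ so that $g_y=\varrho y/(\varrho+a)\notin\Upsilon$. If $g_y\notin\Upsilon_k[j]$, then $d(y,\Upsilon_k[j])>a$ by Lemma 1.3. Assumption 1 then provides $\xi_y>0$, independent of $k$ and $j$, such that $\Theta_k[j]\ge\xi_y$ on $B(y,\xi_y)$.

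Finitely many of these balls cover $\Sigma$. Let $\mathcal G$ consist of the corresponding points $g_y$. Any $h$ with $d(h,\Upsilon)\ge\delta$ equals $\lambda y'$ for some $\lambda\ge1$ and $y'\in\Sigma$. Convexity and $\Theta_k[j](0)=0$ give $\Theta_k[j](h)\ge\lambda\Theta_k[j](y')$. Since $\Sigma$ is bounded, (9) follows.

*The cost of a visit.* Put $\gamma=\epsilon'c/8$. Call time $i$ *far* if
$$d(\bar\psi[i],\Upsilon)\ge\delta\quad\text{and}\quad\|\psi^\perp[i]\|\le\gamma X[i].$$
Take $\ell\le\gamma^2/(2\sigma^2)$. Call a block *good* if each $g\in\mathcal G$ is excluded in it. By (6), good blocks have density one.

Suppose that $I_{m+1}$ is good and that $I_m$ contains a far time. Let $\tau$ be the first one, and set $x=X[\tau]$, $h=\bar\psi[\tau]$, and $q=\mathbf 1\otimes h$. From $x\le1+\sqrt N\|h\|+x/2$ we get $x\le2\sqrt N(1+\|h\|)$. By (9), there are $\mathcal F_\tau$-measurable $k$ and $j\in I_{m+1}$ with $\Theta_k[j](h)\ge cx$.

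Let $\vartheta$ be the first $i\in[\tau,j]$ with $\sum_{l=\tau}^i\|\Phi[l]\|>\gamma x$, and let $\vartheta=j$ if there is none. Consider
$$Z[i]=\sqrt{\|\psi[i]-q\|^2+\sigma^2(t[j]-t[i])}+\gamma x-\sum_{l=\tau}^{i-1}\|\Phi[l]\|.$$
By Lemma 1.2, Jensen's inequality, and the triangle inequality, this process stopped at $\vartheta$ is a supermartingale. It dominates $\|\psi[i]-q\|$ for $\tau\le i\le\vartheta$, and $Z[\tau]\le3\gamma x$. By the maximal inequality, with conditional probability at least $1/2$,
$$\|\psi[i]-q\|\le6\gamma x\qquad(\tau\le i\le\vartheta).$$

On this event, $X[i]\le x+7\gamma x\le2x$ throughout $[\tau,\vartheta]$. Also $\sum_{l=\tau}^\vartheta\|\Phi[l]\|>\gamma x$. This holds by definition if $\vartheta<j$. If $\vartheta=j$, it follows from $\|\Phi[j]\|\ge\epsilon'(c-6\gamma)x>\gamma x$. Consequently,
$$\sum_{i\in I_m\cup I_{m+1}}\frac{\|\Phi[i]\|}{X[i]}\ge\frac\gamma2.\tag{10}$$

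*Counting visits.* Let $V_m$ indicate that $I_m$ contains a far time and $I_{m+1}$ is good. Let $H_m$ indicate (10). The variable $H_m-V_m/2$ is determined by the start of $I_{m+2}$, and it has nonnegative conditional mean at the start of $I_m$. The strong law for bounded martingale differences, applied separately to even and odd $m$, gives
$$\sum_{m<m'}V_m\le2\sum_{m<m'}H_m+o(m').$$
Each time index occurs in at most two of the sums (10). By (7), the upper density of $\{m:V_m=1\}$ is therefore at most $4\sigma^2\ell/(\gamma\varrho)$.

The definition of a far time does not involve $\ell$. Letting $\ell\to0$ along a sequence shows that far times are negligible. Now combine this with (8), for a sequence $\delta\to0$. Since $X\le2\sqrt N(1+\|\bar\psi\|)$ whenever $\|\psi^\perp\|\le X/2$, and Υ is bounded, we conclude that almost surely
$$\mathsf A_n\Big(\min\big\{1,\ d(\bar\psi,\Upsilon)+\|\psi^\perp\|+\|\Phi\|\big\}\Big)\to0.\tag{11}$$
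Thus $\{\pi_k[n]\}$ is tight, and its limit points are supported on Υ.

### C. Identification of the limit and proof of item 1

Fix $\varphi\in\mathcal T(\Upsilon)$. It is convex and has bounded derivatives of orders one to three. Its gradient takes values in a compact subset of $\operatorname{int}\Upsilon$. By Lemma 1.4, there is $\eta>0$ such that, for all large $i$,
$$B(\nabla\varphi(x),\eta)\subset\Upsilon[i]\quad\text{for every }x.\tag{12}$$
Define
$$u(x)=\tfrac12\|x\|^2-\varphi(x),\qquad W(e)=\tfrac12(\|e\|-\eta)_+^2,\qquad U(w)=Nu(\bar w)+W(w^\perp).$$
The function $U$ is coercive and has a Lipschitz gradient.

*Local steps do not increase $U$.* Let $c=\nabla\varphi(\bar\psi[i])$, let $e$ be the projection of $\psi^\perp[i]$ onto $B(0,\eta)$, and put $q=\mathbf 1\otimes c+e$. The tangent inequality for $\varphi$ and the bound $W(w^\perp)\le\frac12\|w^\perp-e\|^2$ are both equalities at $w=\psi[i]$. They give
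$$U(w)-U(\psi[i])\le\tfrac12\|w-q\|^2-\tfrac12\|\psi[i]-q\|^2\quad\text{for all }w.$$
By (12), each block of $q$ lies in $\Upsilon[i]$. Applying Lemma 1.1 to each block gives $\|z[i]-q\|\le\|\psi[i]-q\|$. Hence $U(z[i])\le U(\psi[i])$ for all large $i$.

*The consensus step.* Choose $\Lambda$ larger than the maximum of $U$ on the closed 1-neighborhood of $\{\mathbf 1\otimes h:h\in\Upsilon\}$. Write $z=z[i]$, $y=\psi[i+1]-z$, and
$$\chi[i]=1_{\{U(z)<\Lambda\}},\qquad\zeta[i]=\chi[i]\big(U(z+y)-U(z)\big).$$
Then
$$\min\{U(\psi[i+1]),\Lambda\}\le\min\{U(\psi[i]),\Lambda\}+\zeta[i].\tag{13}$$
On $\{\chi[i]=1\}$, the vector $z$ is bounded, so $E_i\|y\|^a\le C\beta[i]^a$ for $a=2,3,4$. In particular, $E\zeta[i]^2\le C\beta[i]^2$. Moreover,
$$u(\bar z+\bar y)\le u(\bar z)+\nabla u(\bar z)^T\bar y+\tfrac12\bar y^T\nabla^2u(\bar z)\bar y+C\|y\|^3,$$
$$W(z^\perp+y^\perp)\le W(z^\perp)+\nabla W(z^\perp)^Ty^\perp+\|y\|^2\,\frac{\|z^\perp\|+\|y\|}{2\eta}.$$
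In the last inequality, all terms involving $W$ vanish if $\|z^\perp\|+\|y\|\le\eta$. Otherwise it holds because $\nabla W$ is 1-Lipschitz.

By (3), $E_i\bar y=0$. Since $\nabla W(z^\perp)$ is a nonnegative multiple of $z^\perp$, (3) also gives $\nabla W(z^\perp)^TE_iy^\perp\le0$. Finally,
$$E_i[\bar y\bar y^T]=\beta[i]^2\big(\bar\sigma^2I+O(\|z^\perp\|^2)\big).$$
Therefore
$$E_i\zeta[i]\le\beta[i]^2\chi[i]\Big(\tfrac12N\bar\sigma^2\big(M-\operatorname{tr}\nabla^2\varphi(\bar z)\big)+C\|z^\perp\|+C\beta[i]\Big).$$

Apply Lemma 1.5 to (13), with $a[i]=E_i\zeta[i]$. By (11), the times with $\chi[i]=0$ are negligible, and the last two terms average to zero. As $\operatorname{tr}\nabla^2\varphi$ is bounded and Lipschitz, (11) also lets us replace $\bar z[i]$ by $h_k[i]$. Hence, almost surely,
$$\limsup_n\int\operatorname{tr}\nabla^2\varphi\,d\pi_k[n]\le M.$$

The family $\mathcal T(\Upsilon)$ is countable. Thus, almost surely, every limit point of $\pi_k[n]$ satisfies (4), and it is uniform by Lemma 3. The map $P_{K_0}$ is bounded, continuous, and the identity on Υ, so $\hat h_k[n]$ converges to the centroid. Lemma 1.4, applied to a small ball about the centroid, gives the last claim of item 1.

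### D. Proof of item 2

By (6), there are $h\notin\Upsilon$ and $\ell$ for which the $h$-free blocks have positive upper density. Fix $k$ and put $\delta=d(h,\Upsilon)/2$. Since $X\le1+\sqrt N\|h_k\|+2\sqrt N\|\psi^\perp\|$, there is $R_0$ such that
$$d(h_k[i],\Upsilon)\le1\ \text{ and }\ \|\psi^\perp[i]\|\le\frac{X[i]}{4\sqrt N}\quad\Longrightarrow\quad X[i]\le R_0.\tag{14}$$

Let $V_m$ now indicate that $I_m$ is $h$-free and that $X[i]\le R_0$ at some time in its first third. Let $\tau$ be the first such time. For every $i$ in the last third, $t[i]-t[\tau]\in[\ell/3,\ell]$. Lemma 2 with $c=h$ therefore gives $p>0$ such that, for all large $m$,
$$\mathbb P\big(\|h_k[i]-h\|\le\delta\mid\mathcal F_\tau\big)\ge p\quad\text{on }\{V_m=1\}.$$
Put $O_m=\sum_{i\in I_m}\beta[i]^21_{\{\|h_k[i]-h\|\le\delta\}}$. For large $m$, the variable $O_m-p\ell V_m/4$ has nonnegative conditional mean at the start of $I_m$. The martingale strong law yields, almost surely,
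$$\sum_{m<m'}O_m\ge\frac{p\ell}4\sum_{m<m'}V_m-o(m').$$

Suppose that $\pi_k[n]$ converges to a probability measure on Υ. Then the left side is $o(m')$, because $B(h,\delta)$ is closed and disjoint from Υ. By (8) and (14), the times with $X[i]>R_0$ are negligible. Thus $V_m=1$ for all $h$-free blocks outside a set of density zero. This contradicts their positive upper density.

### E. Proof of items 3 and 4

If $h\notin\Upsilon$, the interior of the convex hull of $\{h\}\cup B(0,\varrho)$ contains a rational point $g\notin\Upsilon$. Whenever $g$ is excluded, so is $h$. Hence $\omega_h\le\omega_g$, and it suffices to verify (5) at rational points.

For item 3, enumerate the rational points outside Υ as $g_1,g_2,\dots$. Partition time into consecutive intervals of increasing lengths $n_1,n_2,\dots$ such that each of $g_1,\dots,g_m$ is excluded in the $m$th interval. On that interval set $\beta[i]^2=1/(mn_m)$. Then $\beta[i]$ is nonincreasing and tends to zero, and $t[n]\to\infty$. For $m\ge l$, we have $\omega_{g_l}\le2/m$ on the $m$th interval, so (5) holds.

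For item 4, the ergodic theorem shows that, almost surely, each rational $g$ is either never excluded or excluded with positive asymptotic frequency. For $g\notin\Upsilon$, the ratio of successive exclusion times therefore tends to one. Since $t[i]-\log i$ converges, $\omega_g[i]\to0$. ∎

## APPENDIX III: PROOF OF THEOREM 3

Write $T[n]=\sum_{i<n}\beta[i]$.

### A. Proof of item 1

By [1, Theorem 2.3], the conditions $\sum\beta[i]=\infty$, $\sum\beta[i]^2<\infty$, and $\operatorname{int}\Upsilon^\star\ne\emptyset$ imply that $\psi[i]$ converges almost surely to some $\mathbf 1\otimes h_\infty$. Let $S=\{\mathbf 1\otimes h:h\in\Upsilon^\star\}$ and $D[i]=d(\psi[i],S)^2$. We first prove that
$$\liminf_nD[n]/r[n]^2<\infty\quad\text{almost surely}.\tag{15}$$

Choose $i_0$ such that $\beta[i]\le1/2$ for $i\ge i_0$. For these $i$, Lemma 1 with $q=P_S(\psi[i])$ gives
$$E_iD[i+1]\le D[i]-\tfrac{\epsilon'}2E_iY[i]+\sigma^2\beta[i]^2,\qquad Y[i]:=\|\Phi[i]\|^2+\beta[i]\|L[i]z[i]\|^2.\tag{16}$$

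Fix $R$, and suppose $\|\psi[i]\|\le R$. In this paragraph, $j$ ranges over $i,\dots,i+B_0-1$, and constants may depend on $R$. The movement in this window is at most
$$\Gamma=\sum_j\big(\|\Phi[j]\|+\beta[j]\|L[j]z[j]\|+\beta[j]\|\boldsymbol n[j]\|\big).$$
Regularity, Lemma 1.3, the Lipschitz property, and Lemma 1.1 give
$$d(\bar\psi[i],\Upsilon^\star)\le C\max_{k,j}\Theta_k[j](\bar\psi[i])\le C\big(\Gamma+\|\psi^\perp[i]\|\big).$$
Since $\|\psi^\perp[i]\|\le\|z^\perp[j]\|+\Gamma$, we get $D[i]\le C(\Gamma^2+\|z^\perp[j]\|^2)$ for every $j$. Multiply by $\beta[j]$, sum over $j$, and take conditional expectations. By Lemma 1.2,
$$D[i]\sum_j\beta[j]\le C\sum_j\big(E_iY[j]+\beta[j]^2\big).$$
Together with (16), this provides $\lambda,C_1>0$ such that, on $\{\|\psi[i]\|\le R\}$,
$$E_iD[i+B_0]\le\Big(1-2\lambda\sum_j\beta[j]\Big)D[i]+C_1\sum_j\beta[j]^2.\tag{17}$$

Let $i_m=i_0+mB_0$, and let $\Omega_m$ be the event that $\|\psi[i_l]\|\le R$ for all $l\le m$. Put
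$$x_m=E\big[D[i_m]1_{\Omega_m}\big],\qquad y_m=x_m+C_1r[i_m]^2.$$
Then (17) implies $y_{m+1}\le y_m-2\lambda(T[i_{m+1}]-T[i_m])x_m$.

Suppose that $x_m>C_1r[i_m]^2$ for all large $m$. Then $2x_m\ge y_m$, so $y_m\le Ce^{-\lambda T[i_m]}$. Hence $r[n]^2\le Ce^{-\lambda T[n]}$ for all $n$. Grouping indices by the integer part of $T[i]$ gives $\sum\beta[i]^2e^{\lambda T[i]/2}<\infty$, contrary to (1).

Therefore $x_m\le C_1r[i_m]^2$ infinitely often. Fatou's lemma proves (15) on $\bigcap_m\Omega_m$. As $\{\psi[i]\}$ is almost surely bounded, (15) follows by letting $R\to\infty$.

By (15), almost surely there is an integer $R$ for which the event
$$\mathcal E_n(R)=\{\|\psi[n]\|\le R,\ D[n]\le R^2r[n]^2\}$$
occurs infinitely often. Fix $R$, and take $n$ large enough that $r[n]\le1$. Write $P_S(\psi[n])=\mathbf 1\otimes y$ and $c=(1-r[n])y$. Then $B(c,\varrho r[n])\subset\Upsilon^\star$, and on $\mathcal E_n(R)$ we have $\|\psi[n]-\mathbf 1\otimes c\|\le2Rr[n]$.

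Apply Lemma 2 with parameters $4R$ and $\varrho/2$, for $n'$ so large that $t[n']-t[n]\ge r[n]^2/4$. Its step-size hypothesis holds for large $n$, because
$$\sup_{i\ge n}\frac{\beta[i]}{r[n]}\le\sup_{i\ge n}\frac{\beta[i]}{r[i]}\to0.$$
Letting $n'\to\infty$ gives, with $p>0$ independent of $n$,
$$\mathbb P(h_\infty\in\operatorname{int}\Upsilon^\star\mid\mathcal F_n)\ge p\quad\text{on }\mathcal E_n(R).$$
By Lévy's zero–one law, the left side converges to the indicator of $\{h_\infty\in\operatorname{int}\Upsilon^\star\}$. This indicator must therefore equal one almost surely.

### B. Proof of item 2

*The problem.* In this example the origin is a boundary point of $\Upsilon^\star$. For small $\theta>0$, let $a_1=(\theta,1)^T$ and $a_2=(\theta,-1)^T$. The cost of agent $k\in\{1,2\}$ is the distance to the half-plane $\{h:a_k^Th\le0\}$, and all other costs are zero. The problem is regular. Its solution set is a wedge with vertex $0$, whose points have nonpositive first coordinate.

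Let $b_k\in\mathbb R^{2N}$ have $a_k$ in block $k$ and zeros elsewhere. The local step is the projection onto
$$\mathcal K=\{w:b_1^Tw\le0,\ b_2^Tw\le0\}.$$

*A slow direction.* Here $L$ is symmetric and positive semidefinite, with kernel $\mathcal C$ and $\|L\|\le2$. Let $v$ minimize $w^TLw$ over unit vectors in $H=\{b_1,b_2\}^\perp$, and let $\lambda$ be the minimum. Since $H\cap\mathcal C=\{0\}$, we have $\lambda>0$. The test vector with blocks $(1,-\theta),(1,\theta),(1,0),\dots,(1,0)$ gives $\lambda\le2\theta^2$.

As $\theta\to0$, (3) shows that $v^\perp\to0$. Using $b_1^Tv=0$ and choosing the sign of $v$, we get $\bar v\to(N^{-1/2},0)^T$. The Lagrange condition reads
$$Lv=\lambda v-g,\qquad g=c_1b_1+c_2b_2.$$
Summing its blocks gives $\theta(c_1+c_2)=\lambda N\bar v_1$ and $c_1-c_2=\lambda N\bar v_2$. Thus $c_1,c_2>0$ and $\bar v_1>0$ for small $\theta$.

Because (1) fails, we can fix such a $\theta$ with $\lambda\le1/2$ and $\sum\beta[i]^2e^{4\lambda T[i]}<\infty$. Put $\gamma[i]=\prod_{j<i}(1-\lambda\beta[j])$. Since $\gamma[i]\ge e^{-2\lambda T[i]}$, we have
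$$\gamma[i]\to0,\qquad\sum_i\beta[i]^2/\gamma[i]^2<\infty.$$
Moreover,
$$(I-\beta[i]L)\gamma[i]v=\gamma[i+1]v+\beta[i]\gamma[i]g,\tag{18}$$
and the projection of this vector onto $\mathcal K$ is $\gamma[i+1]v$.

Identity (18) holds for any damping sequence. The noiseless scheme started at $v$ therefore has $z[i]=\gamma[i]v$, and $\bar z[i]\notin\Upsilon^\star$ for all $i$. If all estimates were in $\Upsilon^\star$, we would have $z[i]=\psi[i]$ and $\bar z[i]\in\Upsilon^\star$. This proves the claim in Remark 2.

*Stability under noise.* Let $x[i]=z[i]/\gamma[i]-v$, and let $x'$ be the component of $x=x[i]$ orthogonal to $H$. Since $b_k^Tx\le0$ and $c_k>0$, there is $c_0>0$ with $-g^Tx\ge c_0\|x'\|$. The definition of $\lambda$ gives $x^T(L-\lambda I)x\ge-C\|x\|\|x'\|$. Hence there is $\eta\in(0,\bar v_1)$ such that
$$x^TLx-g^Tx\ge\lambda\|x\|^2\quad\text{whenever }\|x\|\le\eta.$$
By (18) and nonexpansiveness of the projection,
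$$(1-\lambda\beta[i])^2E_i\|x[i+1]\|^2\le\|x-\beta[i](Lx-g)\|^2+\sigma^2\beta[i]^2/\gamma[i]^2.$$
Since $1-2\lambda\beta\le(1-\lambda\beta)^2$, there is a constant $C_2$ such that
$$E_i\|x[i+1]\|^2\le\|x[i]\|^2+C_2\beta[i]^2/\gamma[i]^2\quad\text{whenever }\|x[i]\|\le\eta.$$

Choose $n$ with $\beta[n-1]>0$ and $C_2\sum_{i\ge n}\beta[i]^2/\gamma[i]^2\le\eta^2/4$. The Gaussian noise gives $\psi[n]$ full support, so the event $\|x[n]\|\le\eta/2$ has positive probability. On this event, the process
$$\|x[i]\|^2+C_2\sum_{j\ge i}\beta[j]^2/\gamma[j]^2,\qquad i\ge n,$$
stopped when $\|x[i]\|>\eta$, is a nonnegative supermartingale with initial value at most $\eta^2/2$. With conditional probability at least $1/2$, it is never stopped.

In that case $z[i]\to0$. Since $\beta[i]\boldsymbol n[i]\to0$ almost surely, $\psi[i]\to0$ as well. Moreover, $\bar z[i]$ has positive first coordinate for every $i\ge n$. As in the noiseless case, some $h_k[i]$ lies outside $\Upsilon^\star$ at each of these times. ∎
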